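# Conduction of spike trains in the discrete Hodgkin–Huxley model for myelinated nerves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of the spatially discrete Hodgkin–Huxley model to repeated stimulation at one end is determined rigorously for slow recovery. The coupling may vary gradually along the fiber, as long as a front can advance into the resting state everywhere. Under structural hypotheses on the kinetics, which are verified for the frog nerve, every finite burst of stimuli delivered outside the refractory period is conducted without loss along a semi-infinite fiber, once recovery is slow enough. The edges of the impulses obey a kinematic law that covers both triangular and two-front pulses. On finite fibers the law holds uniformly in time for infinite trains with sufficiently long intervals. For periodic trains, the required interval is independent of the length of the fiber.

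## I. INTRODUCTION

Nerve fibers carry trains of impulses, and each impulse travels through a medium that has only partly recovered from the preceding ones. In myelinated fibers this interacts with spatial discreteness. A front is pinned when the excitability or the coupling is too low [2], and demyelinated fibers are easily blocked by trains of impulses [3]. One would like to know which trains reach the far end, and when each impulse arrives.

Carpio [1] constructed pulses and wave trains of the discrete Hodgkin–Huxley (HH) model by matched asymptotics, keeping both fast and both slow variables. The leading edge is a front of a bistable lattice system. The top of the pulse ends either in a second front, as in the discrete FitzHugh–Nagumo system [4], or at a fold where the excited state disappears. The latter pulses are called triangular. Simulations in [1] show that periodic firing at a boundary generates the predicted trains. For irregular trains, the usual tool is the formal kinematic theory of Miller and Rinzel [5] and its singular perturbation counterpart [6].

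Rigorous work has addressed other situations. Traveling waves of the continuous HH equations were constructed in [7]. Continuous traveling waves that pass through folds are treated in [8,9]. Interface limits of continuous systems with bistable fast kinetics are studied in [10,11]. On lattices, Hupkes and Sandstede [12] proved existence and stability of two-front FitzHugh–Nagumo pulses, and Hoffman and Wright [13] treated widely separated waves that move apart. We know of no proof that a conductance-based lattice model transmits a train of strongly interacting impulses, or that such a train obeys a kinematic law.

In this paper we prove both statements for slow recovery, under hypotheses (H1)–(H4) below. A stimulus may come arbitrarily close to the end of the refractory period. The coupling may decrease, over a gradual lesion, to any value at which a front still advances into the resting state. For a finite burst, the estimates hold on the whole semi-infinite fiber at a fixed small value of the recovery rate.

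The full system has no comparison principle. The main difficulty is that a node caught between the two branches feeds the wrong voltage to its slow variables. We show that a zone of such nodes advances strictly more slowly than a complete front, so that it cannot widen. At the fold, where this argument degenerates, we use a Lyapunov function for the two fast variables. The barriers are those of Fife and McLeod [14], the gain in speed adapts Chen's squeezing method [15], and the localized energy estimate follows the approach of [16].

The paper is organized as follows. Section II describes the model and states the results. Section III collects properties of the fast reduced system, and Section IV solves the kinematic problem. Section V follows one impulse along the lattice. Section VI treats bursts and wave trains, and Section VII contains our conclusions. Appendix A proves the lemmas of Section III. Appendix B checks the hypotheses for the frog nerve.

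## II. THE MODEL AND ITS KINEMATIC DESCRIPTION

### A. Dimensionless equations

We consider
$$
\begin{aligned}
\dot v_k&=D_{k+1/2}(v_{k+1}-v_k)+D_{k-1/2}(v_{k-1}-v_k)-I(v_k,m_k,n_k,h_k),\\
\dot m_k&=\alpha_m(v_k)(1-m_k)-\beta_m(v_k)m_k,\\
\dot n_k&=\epsilon[\alpha_n(v_k)(1-n_k)-\beta_n(v_k)n_k],\\
\dot h_k&=\epsilon\lambda[\alpha_h(v_k)(1-h_k)-\beta_h(v_k)h_k],
\end{aligned}\tag{1}
$$
with
$$I=g_Kn^4(v-V_K)+g_{Na}m^3h(v-1)+g_L(v-V_L).$$
The conductances and $\lambda$ are positive, and $V_K\le V_L<1$. The rates are smooth and positive. Writing $m_\infty=\alpha_m/(\alpha_m+\beta_m)$, and similarly for $n$ and $h$, we assume $\alpha_m'>0>\beta_m'$ and $n_\infty'>0>h_\infty'$.

The slow coordinates are $T=\epsilon t$ and $X_k=\epsilon k$. The fiber is $0\le X\le L$, where $L=\infty$ or $L/\epsilon$ is an integer. Its ends are sealed: all quantities are extended by even reflection. The coupling is $D_{k+1/2}=D(\epsilon(k+\frac12))$, where $D$ is a Lipschitz function with values in a compact interval $\mathcal D\subset(0,\infty)$. The fiber is at rest before the first stimulus. A *stimulus* at slow time $S$ holds $v_0=1$ for $S/\epsilon\le t\le S/\epsilon+\ell$.

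Put $u=(v,m)$ and $w=(n,h)$, and write the slow equations as $dw/dT=G(v,w)$. The rectangle $Q=[V_K,1]\times[m_\infty(V_K),m_\infty(1)]$ is invariant for $u$. Let $f(v,w)=-I(v,m_\infty(v),w)$. We assume that there is a compact set $\Omega\subset(0,1)^2$ with the following properties.

**(H1)** For $w$ near $\Omega$, the smallest zero $\nu^-(w)$ of $f(\cdot,w)$ is simple. Above it there are either two simple zeros $\nu^0<\nu^+$ (a *bistable* state), one double zero $\nu^+$ with $f_{vv}<0$ (a *fold* state), or no zeros.

Set $u^\pm=(\nu^\pm,m_\infty(\nu^\pm))$ and $G^\pm(w)=G(\nu^\pm(w),w)$, and let $\Psi^\pm_T$ be the flows of $G^\pm$. The *fast reduced system* consists of the first two equations of (1) on $\mathbb Z$, with constant parameters $z=(w,D)$. For bistable $w$ it has a monotone front $\phi(k-ct)$ with $\phi(-\infty)=u^+$ and $\phi(\infty)=u^-$. Its speed $c(z)$ is unique (Lemma 1).

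**(H2)** Along $\Psi^+$ in $\Omega$, including at the fold, $dn/dT>0>dh/dT$. Orbits remain in $\Omega$ until they reach the fold.

**(H3)** $\Omega$ is forward invariant under $\Psi^-$, and all its orbits tend to a bistable rest state $w^*$. If $(w,D)\in\Omega\times\mathcal D$ and $c(w,D)=0$, then $\nabla_wf(v,w)\cdot G^-(w)>0$ for $\nu^-\le v\le\nu^+$.

**(H4)** $c(w^*,D)>0$ for all $D\in\mathcal D$.

The last part of (H3) says that excitability increases while a front is pinned. For the frog nerve of [1], Appendix B proves (H1)–(H3) for every $\mathcal D$ that satisfies (H4). It also proves (H4) at the physiological value $D=0.093$.

### B. The kinematic problem

Let $S_1<S_2<\cdots$ be the stimulation times, and let $A(w)$ be the time that $\Psi^+$ takes to carry $w$ to the fold. Starting with $B_0=S_1-1$ and $y_0=w^*$, we describe impulse $j$ in four stages.

1. *Region ahead of the impulse.* Here $W_j^-(X,T)=\Psi^-_{T-B_{j-1}(X)}\,y_{j-1}(X)$.

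2. *Leading edge.* It reaches $X$ at time $F_j(X)$, where
$$F_j'=\frac1{c(\omega_j,D)},\qquad \omega_j(X)=W_j^-(X,F_j(X)),\qquad F_j(0)=S_j.\tag{2}$$

3. *Top of the impulse.* Here $W_j^+(X,T)=\Psi^+_{T-F_j(X)}\,\omega_j(X)$, which reaches the fold at time $\Phi_j=F_j+A(\omega_j)$. For $F_j<T<\Phi_j$, the speed of a trailing front is
$$s_j(X,T)=\max\{-c(W_j^+(X,T),D(X)),0\}.$$
We set $s_j=0$ for $T\le F_j$, and take the left limit at $T=\Phi_j$.

4. *Trailing edge.* $B_j$ is the largest Lipschitz function $B$ such that
$$B\le\Phi_j,\qquad s_j(X,B(X))\,|B'(X)|\le1\quad\text{a.e.}\tag{3}$$
We then put $y_j(X)=W_j^+(X,B_j(X))$.

The impulse is triangular where $B_j=\Phi_j$. Elsewhere its trailing edge is a front, which may move in either direction.

The stimulus $S_j$ is *admissible* if $S_j>B_{j-1}(0)$ and $c(W_j^-(0,S_j),D(0))>0$. This is what we mean by lying outside the refractory period. An *$\eta$-solution* is defined by the same four stages, except that $F_j$ is only required to be Lipschitz, with $F_j(0)=S_j$ and $|F_j'-1/c(\omega_j,D)|\le\eta$ a.e.

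### C. Main results

**Theorem 1 (bursts).** *Assume (H1)–(H4). Let $L\le\infty$, and let $S_1<\dots<S_J$ be admissible.*

*(a) The kinematic problem has a unique solution on the whole fiber. The edges $F_1<B_1<F_2<\dots<B_J$ are Lipschitz and uniformly separated.*

*(b) There is an $\ell_0$ with the following property. For each small $\eta>0$, all sufficiently small $\epsilon$, and $\ell_0\le\ell\le\epsilon^{-1/2}$, there is an $\eta$-solution, denoted by tildes, such that*
$$|w_k-\tilde W^\pm(X_k,T)|+|u_k-u^\pm(\tilde W^\pm(X_k,T))|\le\eta\tag{4}$$
*for every node $k$ and every $T$ farther than $\eta$ from the times $\tilde F_j(X_k)$, $\tilde B_j(X_k)$. Here $\tilde W_j^+$ is used between $\tilde F_j$ and $\tilde B_j$, and $\tilde W_j^-$ between $\tilde B_{j-1}$ and $\tilde F_j$, with $\tilde F_{J+1}=\infty$. The separation of these edges has a positive lower bound independent of $\eta$, $\epsilon$ and $X$. As $\eta\to0$, they converge to $F_j,B_j$ uniformly on bounded sets.*

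Thus every node, however distant, carries exactly $J$ action potentials.

**Theorem 2 (infinite trains).** *Assume (H1)–(H4) and $L<\infty$. There are $P_*,\mu>0$, independent of $L$, with the following property. Suppose that either*

*(a) $S_j=jP$ with $P\ge P_*$, or*

*(b) $S_{j+1}-S_j\ge P_*+\mu^{-1}\log(1+L)$ for all $j$.*

*Then all stimuli are admissible, Theorem 1 holds with $J=\infty$, and the edges converge uniformly in $j$. In case (a), $F_j-jP$, $B_j-jP$ and $\omega_j$ converge geometrically as $j\to\infty$.*

For constant $D$ and triangular pulses, the limit in case (a) is the wave train predicted in [1]; see Section VI C.

## III. THE FAST REDUCED SYSTEM

For given $w_k(t)$, the equations for $u$ are cooperative in $Q$. Write $w\preceq w'$ if $n\le n'$ and $h\ge h'$. Increasing $w$ in this order lowers $u$.

A *box* is a bounded set of nodes and fast times. By Gronwall's inequality with exponential weights, changing the data or coefficients outside $|k|\le R$ changes $u_k(t)$ by at most $Ce^{Ct+|k|-R}$. Comparison arguments therefore need their hypotheses only in a large box.

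We call the following observation *relaxation*. Suppose that $w'\preceq w_k(t)\preceq w''$ in a large box without stimuli. Compare $u$ with solutions that are independent of $k$. At the center of the box, up to an error that tends to zero as the box grows, we obtain:

- $u$ lies between $u^-(w'')$ and the largest equilibrium for $w'$;
- $u\le u^-(w')$ if the nodes start below a point in the basin of $u^-(w')$;
- $u\ge u^+(w'')$ if they start above a point in the basin of $u^+(w'')$.

The errors are uniform on compact sets, provided that the states used in bounds involving the largest equilibrium stay away from the fold.

A node is *$\delta$-low* if $u_k\le u^-(w_k)+\delta$ componentwise, and *$\delta$-high* if $u_k\ge u^+(w_k)-\delta$. The coefficients are *within $\eta$ of $\bar z$* if $|w_k(t)-\bar w|+|D_{k+1/2}-\bar D|\le\eta$ in a sufficiently large box. The next three lemmas are proved in Appendix A. Their constants, including the sizes of the boxes, do not depend on $\epsilon$ or on the particular $\bar z$.

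**Lemma 1.** *The following hold for bistable parameters.*

*(i) A monotone front exists, and its speed is unique. The function $c$ is bounded and continuous, and it is locally Lipschitz where $c\ne0$.*

*(ii) If $z,z'$ are close, $n'-n\ge d>0$, $h-h'\ge d$ and $|D'-D|\le d/C$, then $c(z')\le c(z)-d|c(z)|/C$.*

*(iii) $c\le-1/C$ near the fold.*

*(iv) Let $z,z'$ be close to a bistable $\bar z$. If $c(z)>0$ and $f(\cdot,w')/D'>f(\cdot,w)/D$ on a fixed neighborhood of $[\nu^-(\bar w),\nu^+(\bar w)]$, then $c(z')>0$.*

Let $\mathcal C\subset\Omega\times\mathcal D$ be compact. In the *leading case*, $c>0$ on $\mathcal C$; then "new" means high and "old" means low. In the *trailing case*, every point of $\mathcal C$ has $c<0$ or is a fold state, and the two words are exchanged.

**Lemma 2.** *(i) For each small $\delta_1$ there are $K\ge1$ and $t_1,\eta_1>0$ with the following property. If the coefficients are within $\eta_1$ of $\bar z\in\mathcal C$, and the nodes $|k|\le K$ are $2\delta_1$-new at time $0$, then the nodes $|k|\le K+1$ are $\delta_1$-new during $[t_1,2t_1]$.*

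*We say that there is a* seed *at $k$ when all nodes within distance $K$ of $k$ are $\delta_1$-new.*

*(ii) Let $\mathcal C'\subset\mathcal C$ be compact and free of fold states. For each small $\delta$ there are $\gamma,\eta_0,C>0$ such that, for $0<\eta\le\eta_0$ and every large $\Theta$, the following hold for large $R$. Assume that the coefficients are within $\eta$ of $\bar z\in\mathcal C'$ on $|k|\le R$, and put $s=|c(\bar z)|$.*

*(a) If the nodes $|k|\le K$ are $2\delta_1$-new at time $0$, then the nodes $|k|\le(s-C\eta)\Theta+K$ are $\delta_1/2$-new at time $\Theta$.*

*(b) If the nodes $|k|\le(s+C\eta)\Theta$ are $2\delta$-old at time $0$, then node $0$ is $\delta/2$-old at time $\Theta$.*

*(c) The conclusion of (b) also holds if the nodes $|k|\le(s-\gamma)\Theta$ are $2\delta$-old at time $0$ and there is no seed in $|k|\le R$ during $[0,\Theta]$.*

*(iii) In the leading case, (i) and (a) remain true in the presence of a stimulus. There is an $\ell_0$ such that, for coefficients within $\eta_0$ of $\bar z$, a stimulus of duration at least $\ell_0$ creates a seed at $K+1$ after a time $\ell_0$.*

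By (i), seeds *spread*: a seed at $k$ at time $t$ produces a seed at $i$ at all times after $t+t_1(|i-k|+1)$, as long as the coefficients stay within $\eta_1$ of $\bar z$. The important point in (c) is that the gain $\gamma$ does not depend on $\eta$.

**Lemma 3.** *Fix $\delta_1,K$ in the trailing case. For each $\theta>0$ there are $\Theta,\eta_2>0$ with the following property. If the coefficients are within $\eta_2$ of a fold state $\bar z$, and there is no seed at $0$ during $[0,\Theta]$, then $|u_0-u^+(\bar w)|\le\theta$ on $[0,\Theta]$ outside a set of measure $\theta\Theta$.*

## IV. SOLUTION OF THE KINEMATIC PROBLEM

### A. The slow flows

Near the fold, let $\varrho(w)$ be the value of $f(\cdot,w)$ at its local maximum, and complete it to coordinates $(\varrho,\zeta)$. Then $\nu^+$ is a smooth function of $(\sqrt\varrho,\zeta)$, and $d\varrho/dT<0$ by (H2). With $\sqrt\varrho$ as independent variable, the equations for $T$ and $\zeta$ are smooth. The time to the fold is therefore $\varrho$ times a positive smooth function of $(\sqrt\varrho,\zeta)$.

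It follows that $A(w)$ and $\Psi^+_Tw$ are Lipschitz, and that $|\partial_T\nu^+(W^+)|\le C(\Phi-T)^{-1/2}$. We continue $W^+$ slightly before $F$ and after $\Phi$ with constant velocity. By (H2), an error $e$ in $w$ is dominated by a shift $Ce$ in time:
$$|w-W^+(X,T)|\le e\ \Longrightarrow\ W^+(X,T-Ce)\preceq w\preceq W^+(X,T+Ce).\tag{5}$$

At rest, consider the matrices
$$\mathcal J(\xi)=\partial_wG+\frac{\partial_vG\,(\nabla_wf)^{\mathsf T}}{-f_v+2D(1-\cos\xi)},\qquad\xi\in\mathbb R.\tag{6}$$
The first term is negative and diagonal. The second has rank one and negative diagonal entries. Hence $\mathcal J(\xi)$ has negative trace and positive determinant. Since $\mathcal J(0)$ is the Jacobian of $G^-$, (H3) gives a $\mu>0$ such that, on $\Omega$,
$$|\Psi_T^--w^*|+|\partial_T\Psi^-_T|+\operatorname{Lip}\Psi^-_T\le Ce^{-\mu T}.\tag{7}$$

### B. The leading edge

**Lemma 4.** *Let $B$ and $y$ be $\Lambda$-Lipschitz, with $y(X)\in\Omega$. Suppose that each $(y(X),D(X))$ is a fold state or has $c\le-1/\Lambda$. Put $c(X,T)=c(\Psi^-_{T-B}y,D)$, and let $S>B(0)$ satisfy $c(0,S)\ge1/\Lambda$. Then there are $\kappa,\kappa'>0$ and a Lipschitz function $Z$, with constants depending only on $\Lambda$, such that*
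$$
\begin{gathered}
B+2\kappa\le Z,\qquad Z(0)+\kappa\le S,\\
c\ge\kappa'\ \text{ for }T\ge Z-\kappa,\qquad c\operatorname{Lip}Z\le\tfrac12\ \text{ for }|T-Z|\le\kappa.
\end{gathered}\tag{8}
$$

*Proof.* Let $\mathcal P=\{c>0\}$. By Lemma 1(iii), its boundary points in $\Omega\times\mathcal D$ are bistable and have $c=0$. Near these points, (H3) and Lemma 1(iv) give a cone condition: if $(w,D)\in\mathcal P$ and $\tau>0$ is small, then $\mathcal P$ contains the ball of radius $\tau/C$ about $(\Psi^-_\tau w,D)$.

Consequently, $\Psi^-_\tau$ maps the closure of $\mathcal P$ in $\Omega\times\mathcal D$ into $\mathcal P$ for every $\tau>0$. The entrance time $Z_0(X)$ into $\mathcal P$ satisfies $1/C\le Z_0-B\le C$, by (7) and (H4). The cone condition with $\tau=C|X-X'|$ shows that $Z_0$ is Lipschitz.

Take $Z=Z_0+2\kappa$. For small $\kappa$, $c$ is as small as we wish on $[Z_0,Z_0+3\kappa]$. By compactness and (7), it has a positive lower bound for $T\ge Z_0+\kappa$. ∎

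For the first impulse, (8) holds with $Z=S_1-\frac12$.

A solution of (2), or an $\eta$-solution with small $\eta$, cannot reach $Z$ from above, because its slope there would exceed $\operatorname{Lip}Z$. Hence it exists on the whole fiber and satisfies $c(\omega,D)\ge\kappa'$. The solution of (2) is unique, and $F$ and $\omega$ are Lipschitz.

### C. The trailing edge

**Lemma 5.** *Let $F$ and $\omega$ be Lipschitz, with $\omega(X)\in\Omega$ and $c(\omega,D)>0$.*

*(i) Problem (3) has a largest solution $B$, and $\operatorname{Lip}B\le C(\operatorname{Lip}F+\operatorname{Lip}\omega+\operatorname{Lip}D)$.*

*(ii) If $B(X)<\Phi(X)$ and $s'>s(X,B(X))$, then $\min_\pm B(X\pm r)\le B(X)-r/s'$ for all small $r>0$. Moreover, $s(X,B(X))$ and $B-F$ have positive lower bounds depending only on the Lipschitz constants.*

*(iii) There is a $\kappa_0>0$ with the following property. Suppose that two sets of data satisfy $|F-\tilde F|+|\omega-\tilde\omega|+|D-\tilde D|\le d(X)$ on a bounded interval, where $|d'|\le\kappa_0d$. Suppose that $d\ge1$ at each endpoint that is not an end of the fiber. Then $|B-\tilde B|\le Cd$ on the interval.*

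*The constants $C$ and $\kappa_0$ do not depend on the data.*

*Proof.* Let $B$ satisfy (3). We first show that $\hat B=B-C_1d$ satisfies (3) for the second set of data, if $C_1$ is large. Since $A$ is Lipschitz, $\hat B\le\tilde\Phi$. There is nothing more to check where $\hat B\le\tilde F$. Elsewhere $d$ is small, and (5) together with Lemma 1(ii), applied along the orbit, gives
$$s(X,B)\ge(1+C_1d/C)\,\tilde s(X,\hat B).$$
Also $s(X,B)|\hat B'|\le1+C_1\kappa_0d\sup|c|$. The claim follows when $\kappa_0\le1/(C\sup|c|)$.

(i) For large $M$, the $M$-Lipschitz solutions of (3) include $F$ and are closed under maxima. They are also closed under increasing limits, because $s$ is nondecreasing in $T$ and continuous for $T<\Phi$. So there is a largest one. Apply the claim to its translates on the reflected fiber, with constant $d$. This gives the stated Lipschitz bound, and shows that the function does not depend on $M$.

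(ii) If the inequality failed, we could replace $B(Y)$ on $|Y-X|\le r$ by
$$\max\{B(Y),\,B(X)+\zeta-|Y-X|/s'\}$$
with small $\zeta>0$. This contradicts maximality. The allowed range of $r$ is uniform when $\Phi-B$ and $s'-s$ are bounded below.

It follows that $s(X,B)\ge1/\operatorname{Lip}B$ where $B<\Phi$. Where $B=\Phi$ we use Lemma 1(iii). Since $c(\omega,D)>0$, continuity of $c$ bounds $B-F$ from below.

(iii) The function equal to $\max\{\tilde F,\hat B\}$ on the interval and to $\tilde F$ outside it solves (3) for the second data. Hence $\tilde B\ge B-C_1d$. Now exchange the two sets of data. ∎

Alternating Lemmas 4 and 5 proves Theorem 1(a). It also bounds the Lipschitz constants and separations of the $\eta$-solutions, as long as the stimuli remain uniformly admissible for them.

## V. PASSAGE OF ONE IMPULSE

In this section constants may depend on a bound $\Lambda$ for the data, but not on $L$. We fix a small $\eta$ and let $\epsilon\to0$. Terms $o(1)$ are uniform in the node, the time and the data. A *fixed box* has a size independent of $\epsilon$. In such a box each $w_k$ changes by $O(\epsilon)$.

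The solution is *$\eta$-prepared after $B$* if (4), with $W^-$, holds for all $k$ on a strip
$$\tau\le T-B(X_k)\le\tau+\eta^2,\qquad\text{for some }\tau\in[0,\eta].$$
It is *$\eta$-prepared after $F$* if the same holds with $F$ and $W^+$.

### A. Recovery and the leading edge

**Proposition 1.** *Let $B,y,S$ be as in Lemma 4, or be the data for the first impulse. Suppose that the solution is $\eta$-prepared after $B$, and that $S$ is the only stimulus in $[B(0),S+1/\Lambda]$. Then there is a Lipschitz $F$ with $F(0)=S$ and $|F'-1/c(\omega,D)|\le C\eta$ such that, for each fixed $\theta>0$,*
$$|w_k-W^-|+|u_k-u^-(W^-)|\le Ce^{-\mu(T-B)}\eta+o(1)\tag{9}$$
*when $B+\eta\le T\le F-\theta$. If $F-B\ge P\ge0$ with $P$ fixed, the solution is $Ce^{-\mu P}\eta$-prepared after $F$. If no stimulus follows $B(0)$, then (9) holds for all $T\ge B+\eta$.*

*Proof.* We use Lemma 2 in the leading case, with $\mathcal C=\mathcal C'=\{c\ge\kappa'\}$ and with a multiple of $\eta$ in place of $\eta$. Starting from the strip, let $a_k$ be the time at which node $k$ ceases to be $\delta$-low, and let $b_k\ge a_k$ be the first time with a seed at $k$.

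*Step 1: the tail.* Suppose that each node is $\delta$-low up to a time $\hat a_k$, where $|\hat a_{k+1}-\hat a_k|$ is bounded independently of $\epsilon$. We claim that the bound (9) holds for $w$ up to $\hat a_k$, and for $u$ up to $\hat a_k-\theta/\epsilon$.

For a sequence $w$ uniformly close to a constant in $\Omega$, the fast equations with constant $D$ have a unique equilibrium $u[w]$ near $u^-$. It is exponentially attracting and depends smoothly on $w\in\ell^\infty$. Center the solution at any sequence of nodes and slow times, and let $\epsilon\to0$. On bounded slow intervals in the region considered, every limit solves
$$dw_i/dT=G(v_i[w],w_i),\qquad i\in\mathbb Z.\tag{10}$$

The linearization of (10) at $w^*$ is a convolution with symbol (6). By Wiener's lemma its spectrum on $\ell^\infty$ lies in the open left half-plane. Together with (7), this gives a time $M$ with the following property. A solution of (10) that starts within a small distance $e$ of a constant in $\Omega$ stays within $Ce$ of the corresponding orbit of $\Psi^-$, and is within $e/2$ of it at time $M$.

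Let $e_i$ be the largest error in $w_k$ at time $B(X_k)+\tau+iM$, among the nodes for which this time precedes $\epsilon\hat a_k$. Then $e_{i+1}\le e_i/2+o(1)$. This proves the claim for $w$, after decreasing $\mu$ if necessary. Relaxation gives it for $u$.

*Step 2: $\epsilon a_k\ge Z(X_k)$ for all $k$.* Suppose not. Let $\bar t$ be the infimum of the offending times $a_k$, and choose one with $a_k<\bar t+1$. Apply Step 1 with $\hat a_i=\min\{\bar t,Z(X_i)/\epsilon\}$. In fixed boxes about $(k,a_k)$, the coefficients are within $C\eta$ of
$$\bar z=(W^-(X_k,\epsilon a_k),D(X_k)).\tag{11}$$
If $\epsilon a_k\le Z(X_k)-\kappa$, all nodes in such a box are low until $\bar t$. Relaxation then contradicts the definition of $a_k$.

Otherwise Lemma 2(b) gives a node $i$ with $|i-k|\le(c+C\eta)\Theta$ and $a_i\le a_k-\Theta$, where $c=c(\bar z)$. By (8), this node also offends, although $a_i<\bar t$.

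*Step 3: the edge is sharp.* Put $H=\ell_0+t_1(R+K+2)$. We show that
$$a_k\ge S/\epsilon,\qquad b_k\le a_k+H.\tag{12}$$
Assume (12) for all nodes with $a_i<t$. A seed at $i$ includes its neighbors, so $\min\{a_i,t\}$ is $H$-Lipschitz in $i$. Let $a_k\in[t,t+1)$. By Steps 1 and 2, the coefficients in fixed boxes about $(k,a_k)$ are within $C\eta$ of the point (11), which belongs to $\mathcal C$.

If $a_k<S/\epsilon$, Lemma 2(b) gives a node with $a_i\le a_k-\Theta$. This contradicts the induction hypothesis, and proves the first inequality. If $k\le R$, the second follows from Lemma 2(iii) and spreading.

If $k>R$, apply Lemma 2(c) on $[a_k-\Theta,a_k]$. There are two possibilities.

- There is a seed within distance $R$ during this interval. It spreads to $k$ by time $a_k+H$.
- There is a node $i$ with $|i-k|\le(c-\gamma)\Theta$ and $a_i\le a_k-\Theta$. Then $b_i\le a_k-\Theta+H$. Since $C\eta<\gamma$, Lemma 2(a) gives $b_k\le b_i+\Theta\le a_k+H$.

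This proves (12). Since $a_0=S/\epsilon$, all $a_k$ are finite and $|a_{k+1}-a_k|\le H$. Without a stimulus, the same induction shows that all $a_k$ are infinite.

*Step 4: the speed.* Fix a large integer $N$. Repeated use of Lemma 2(a), together with (12), gives
$$a_{k+N}-a_k\le N/(c-C\eta)+H+\Theta.$$
For the opposite bound, start at $k+N$ and apply Lemma 2(b) repeatedly until a node $i\le k+R$ is reached. Each step moves at most $(c+C\eta)\Theta$ nodes and lowers $a$ by at least $\Theta$. The process ends because $a$ is bounded below. Since $a$ is $H$-Lipschitz, it takes at most $HN/\Theta$ steps and remains in a fixed box. Therefore
$$a_{k+N}-a_k\ge(N-R)/(c+C\eta)-HR.$$

Choose $N$ so large that the additive constants are below $\eta N$. Let $F$ interpolate $\epsilon a_k$ linearly between multiples of $N$, continuing the last piece to $L$ if necessary. Then $F$ has the required slope and $F(X_k)=\epsilon a_k+o(1)$. Step 1 gives (9).

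After $b_k$, the seeds persist for a slow time at least $1/C$. On a strip just after $F$, the stimulus has ended, all nodes are high, and $w$ is close to its value at $a_k$. Relaxation gives the asserted preparation. ∎

### B. The top and the trailing edge

**Proposition 2.** *Let $F,\omega$ be $\Lambda$-Lipschitz, with $\omega(X)\in\Omega$ and $c(\omega,D)\ge1/\Lambda$. Suppose that the solution is $\eta$-prepared after $F$, and that no stimulus acts between the strip and $B(0)+1/\Lambda$. Then*
$$|w_k-W^+|\le C\eta,\qquad|u_k-u^+(W^+)|\le C\sqrt\eta\tag{13}$$
*for $F+\eta\le T\le B-C\eta$. Moreover, the solution is $C\eta$-prepared after $B$.*

*Proof.* By Lemma 5(ii), $s\ge1/C$ for $B-\kappa\le T\le\Phi$, with some $\kappa>0$. We use Lemma 2 in the trailing case, on a compact set containing these states.

*Step 1: the top does not end early.* Let $E=C_2\eta$, with $C_2$ large. Call node $k$ *up* if
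$$u_k\ge u^+\big(W^+(X_k,T+E/2)\big)-\delta'.$$
Here $\delta'$, which depends on $\eta$, is small enough for relaxation and Lemma 2(ii) to apply at states whose time to the fold is at least $E/2$. All nodes are up on the strip. Let $a_k$ be the time at which node $k$ ceases to be up. Let $\bar t$ be the infimum of those $a_k$ with $\epsilon a_k<B(X_k)-E$, with $\bar t=\infty$ if there are none.

Consider the region from the strip up to $\min\{\epsilon\bar t,B-E\}$. Let $e(\tau)$ be the supremum of $|w_k-W^+|$ over the points of this region with $\Phi-T\ge\tau$. As long as $Ce(\tau)\le E/2$, (5) and relaxation give
$$|v_k-\nu^+(W^+)|\le Ce(\tau)\tau^{-1/2}+o(1)$$
at points with $\Phi-T=\tau$. Integrating the slow equations yields
$$e(\tau)\le\eta+C\int_\tau^{\max A}\frac{e(\sigma)}{\sqrt\sigma}\,d\sigma+o(1).$$
The kernel is integrable. Hence $e\le C_1\eta$, with $C_1$ independent of $C_2$. We take $C_2\ge4CC_1$, and (13) follows in this region.

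Suppose that $\bar t<\infty$, and choose an offending node with $a_k<\bar t+1$. Put $\bar z=(W^+(X_k,\epsilon a_k+E/2),D(X_k))$. In fixed boxes about $(k,a_k)$ we have $w\preceq\bar w$, so $u$ lies above the solution with $w$ frozen at $\bar w$. If $\epsilon a_k\le B(X_k)-\kappa$, relaxation gives a contradiction.

Otherwise, for any fixed $\zeta>0$, Lemma 2(b) gives a node $i$ with $|i-k|\le(|c(\bar z)|+\zeta)\Theta$ and $a_i\le a_k-\Theta$. By (3) and Lemma 1(ii), near $X_k$,
$$|B'|\le\frac1{s(X_k,B(X_k)-E/4)-o(1)}<\frac1{|c(\bar z)|+\zeta}$$
if $\zeta$ is small. Thus $i$ also offends, which is impossible. So (13) holds up to $B-E$.

*Step 2: the slow variables keep moving until a seed appears.* Let $b_k$ be the first time after $(B(X_k)-E)/\epsilon$ with a seed at $k$. We claim that for each $\theta>0$ there is a $\vartheta>0$, independent of $\eta$, such that
$$|w_k-W^+|\le C\eta+\theta(T-B)\qquad\text{for }B\le T\le\min\{\epsilon b_k,B+\vartheta\}.\tag{14}$$

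The slow variables move with bounded velocity. By (13), the coefficients therefore stay within $C\vartheta_1$ of $(y(X_k),D(X_k))$ in the rectangle
$$|X-X_k|\le\vartheta_1,\qquad|T-B(X_k)|\le\vartheta_1,\tag{15}$$
whenever $\eta\ll\vartheta_1$. In particular, seeds spread there if $\vartheta_1$ is small.

First let $\Phi(X_k)-B(X_k)\le\rho$ and $\vartheta\le\rho$. For small $\rho$, Lemma 3 applies on consecutive intervals before $b_k$. The mean of $dw_k/dT$ over each interval is then within $\theta/2$ of the value of $G^+$ at the fold. So is $\partial_TW^+$. This proves (14) in this case and fixes $\rho$.

Now let $\Phi(X_k)-B(X_k)>\rho$, and put $s=s(X_k,B(X_k))$. Use Lemma 2(ii) on the states whose time to the fold is at least $\rho$, with small $\delta$ and with $C\eta_0<\gamma/2$. Choose $\vartheta_1$ so that, in (15), the coefficients are within $\eta_0$ of $(y(X_k),D(X_k))$ and $|B'|\le1/(s-\gamma/2)$. Take $\vartheta\ll\gamma\vartheta_1$.

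Suppose that node $k$ is not $\delta$-high at a time $t$ with $B\le\epsilon t\le B+\vartheta$. Repeated use of Lemma 2(c) gives nodes $k_0=k,k_1,\dots$ such that $|k_{i+1}-k_i|\le(s-\gamma)\Theta$ and $k_i$ is not $\delta$-high at time $t-i\Theta$. The sequence continues until a seed is found within distance $R$ of $k_i$ during $[t-(i+1)\Theta,t-i\Theta]$. By (13),
$$-E\le\epsilon(t-i\Theta)-B(X_{k_i})\le\vartheta-\epsilon i\Theta\,\frac{\gamma}{2s-\gamma}.$$
Hence a seed is found before the sequence leaves (15). Applying Lemma 2(a) $i$ times brings it within distance $R$ of $k$ by time $t$. Thus $b_k\le t+t_1(R+1)$.

Node $k$ is therefore $\delta$-high until a bounded fast time before $b_k$. Relaxation bounds it from above. For small $\delta$ and $\vartheta_1$, this proves (14).

Fix a small $\theta$. By (5) and (14), there is an $\eta_*=C_3\eta$ such that
$$w_k\succeq W^+\big(X_k,\tfrac12(T+B)-\eta_*\big)\qquad\text{for }B\le T\le\min\{\epsilon b_k,B+\vartheta\}.\tag{16}$$

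*Step 3: $\epsilon b_k\le B(X_k)+8\eta_*$ for all $k$.* Suppose not. Choose an offending node for which $B=B(X_k)$ is within $\epsilon$ of its infimum over all offending nodes. Since seeds spread, nodes at bounded distance from $k$ have no seed before $B+8\eta_*-o(1)$. By (16), they satisfy
$$w_i\succeq W^+(X_k,B+2\eta_*)\qquad\text{for }B+7\eta_*\le T\le B+8\eta_*.$$
If $\Phi(X_k)\le B+3\eta_*/2$, this comparison state lies beyond the fold, where $u^-$ is the only equilibrium. Relaxation produces a seed at $k$, which is a contradiction.

Otherwise put $\bar z=(W^+(X_k,B+\eta_*),D(X_k))$. By Lemma 1(ii), we can choose
$$s(X_k,B)<s'<s''<|c(\bar z)|,$$
with differences bounded below independently of $\epsilon$ and $k$. For large fixed $N$, Lemma 5(ii) gives a node $i=k\pm N$ with $B(X_i)\le B-\epsilon N/s'$. This node does not offend. It therefore carries a seed at the time $(B+8\eta_*)/\epsilon-N/s'+t_1$.

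Compare with the system frozen at $\bar z$. By Lemma 2(a), the seed reaches $k$ within a time $N/s''+\Theta$. For large $N$ this is before $(B+8\eta_*)/\epsilon$, again a contradiction.

All nodes are thus low on a strip beginning at $B+9\eta_*$. There $w$ is within $C\eta$ of $y$, and hence of $W^-$. Relaxation completes the proof. ∎

## VI. BURSTS AND WAVE TRAINS

### A. Proof of Theorem 1(b)

The resting solution is $\eta$-prepared after $B_0$ for every $\eta$. We apply Propositions 1 and 2 alternately, always using the edges already constructed as data. This builds a $C\eta$-solution.

At each step, $\tilde F_j$ and $\tilde\omega_j$ converge locally uniformly as $\eta\to0$, by Gronwall's inequality for (2). Apply Lemma 5(iii) on $[0,X_0]$ with $d=e^{\kappa_0(X-X_0)}$, and then let $X_0\to\infty$. This gives local uniform convergence of $\tilde B_j$. If $L<\infty$, a constant $d$ suffices. In particular, the next stimulus is uniformly admissible, so the next step has constants independent of $\eta$ and $\epsilon$.

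After $J$ impulses we use the last assertion of Proposition 1. Estimates (9) and (13) give (4), after renaming $\eta$. ∎

### B. Proof of Theorem 2

Let $c_*=\min_{\mathcal D}c(w^*,\cdot)$. Take $P_0$ so large that $T\ge F_j(X)+P_0$ implies $c(W^-_{j+1},D)\ge c_*/2$. Stimuli separated by at least $P_0$ are then admissible. We call $F_{j+1}-F_j$ a *gap*.

*Contraction.* Compare a solution and an $\eta$-solution of the recursion in Section II B, with the same stimulation times. Suppose that both have $j$th gap at least $P_0$ on $[0,X_0]$. Write $\Delta$ for their differences, and set
$$M_j=\sup_{[0,X_0]}e^{\kappa_0(X_0-X)}\big(|\Delta F_j|+|\Delta\omega_j|\big).$$
Let $\chi=0$ if $X_0=L$, and $\chi=1$ otherwise. Lemma 5(iii) and (7) give
$$|\Delta\omega_{j+1}|\le Ce^{-\mu P_0}\big(|\Delta F_{j+1}|+(M_j+\chi)e^{\kappa_0(X-X_0)}\big).$$
Moreover, $|\Delta F_{j+1}'|\le C|\Delta\omega_{j+1}|+\eta$ and $\Delta F_{j+1}(0)=0$. For $P_0$ large, independently of $X_0$ and $L$, integration yields
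$$M_{j+1}\le\tfrac14(M_j+\chi)+C_L\eta.\tag{17}$$

*The kinematic gaps are eventually at least $P_0+1$.* In case (b), put $F^*(X)=\int_0^XdY/c(w^*,D(Y))$, and suppose that $|F_j-S_j-F^*|\le1$. As long as the same bound holds for $j+1$, (7) gives
$$|(F_{j+1}-F^*)'|\le Ce^{-\mu P_*}/(1+L).$$
For large $P_*$ the bound therefore persists up to $L$. By induction, all gaps are at least $P_*-2$.

In case (a), take $P_*\ge P_0+2+2/c_*$. Suppose that the assertion holds on $[0,X_0]$, as it does for $X_0=0$. Apply (17), with $\eta=0$, to $F_j$ and $F_{j+1}-P$. It shows that the gaps at $X_0$ are eventually at least $P-1$.

Let $X_1=\min\{X_0+1,L\}$ and $d_j=F_j(X_1)-F_j(X_0)$. On $[X_0,X_1]$, the slope of $F_{j+1}$ is at most $2/c_*$ once $F_{j+1}$ exceeds $F_j(X_1)+P_0$. Hence, for large $j$,
$$d_{j+1}\le\max\{0,d_j+P_0-P+1\}+2/c_*\le\max\{2/c_*,d_j-1\}.$$
Eventually $d_j\le2/c_*$. The gaps on $[X_0,X_1]$ are then at least $P-1-2/c_*\ge P_0+1$. Finitely many such steps reach $L$. Now (17) with $\chi=\eta=0$, together with Lemma 5(iii), gives the geometric convergence in case (a).

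*The lattice solution.* For an $\eta$-solution whose $j$th gap is at least $P_0$, Lemma 5(i) and (7) give
$$\operatorname{Lip}F_{j+1}\le2/c_*+1,\qquad\operatorname{Lip}\omega_{j+1}\le Ce^{-\mu P_0}(1+\operatorname{Lip}F_j+\operatorname{Lip}\omega_j).$$
After finitely many such gaps, Propositions 1 and 2 therefore apply with a bound $\Lambda_*$ independent of $L$ and of the large number $P_0$. Let $C_*$ be the constant in their conclusions. We fix $P_0$ so large that also $C_*^2e^{-\mu(P_0-\max A)}\le1$.

Use Section VI A up to an index $j_1$ beyond which this bound holds and the kinematic gaps are at least $P_0+1$. We can arrange that the solution is $\eta$-prepared after $\tilde F_{j_1}$, and that $M_{j_1}$, computed with $X_0=L$, is as small as we wish.

Suppose that the solution is $\eta$-prepared after $\tilde F_j$ and that $M_j$ is small. The propositions produce $\tilde F_{j+1}$, which satisfies (2) with an error at most $C_*^2\eta$. The estimate leading to (17) holds as long as the new gap is at least $P_0$. By continuity in $X$, it keeps that gap above $P_0$ on all of $[0,L]$. By the choice of $P_0$, the solution is again $\eta$-prepared after $\tilde F_{j+1}$.

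The induction continues for all $j$ with the same $\epsilon$, and $\sup_{j\ge j_1}M_j\le M_{j_1}+C_L'\eta$. ∎

### C. The triangular wave train

Let $D$ be constant. For $P\ge P_*$, enlarged if necessary, (7) shows that
$$\omega\longmapsto\Psi^-_{P-A(\omega)}\Psi^+_{A(\omega)}\omega$$
is a contraction near $w^*$ in $\Omega$. Let $\omega_P$ be its fixed point, and put $c_P=c(\omega_P,D)$. Suppose that the limiting trailing speed at the fold point $\Psi^+_{A(\omega_P)}\omega_P$ is at most $c_P$. Then
$$F_j=jP+X/c_P,\qquad B_j=F_j+A(\omega_P)$$
solves the recursion. By (17), it is the limit in Theorem 2(a). This is the triangular wave train of [1, Sec. IV], and the pair called $(N,H)$ there is $\omega_P$.

## VII. CONCLUSION

Under (H1)–(H4) and for slow recovery, a finite burst that is admissible at the stimulated end is conducted along the entire fiber. An impulse that approaches refractory tissue slows down and follows the recovery, without being pinned. Its timing is governed by (2) and (3), which retain the memory carried by both slow variables.

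The burst and the coupling profile are fixed before $\epsilon$ is chosen, and the threshold for $\epsilon$ is not explicit. We have not treated abrupt lesions, stimuli in the refractory period, or sustained rapid trains, where block may occur. Theorem 2 shows that the response stays close to a periodic kinematic solution; it does not construct an exactly periodic solution of (1).

## APPENDIX A: WAVE FRONTS OF THE FAST REDUCED SYSTEM

### 1. Existence

At an equilibrium, the Jacobian of the fast kinetics has negative diagonal entries and positive off-diagonal entries. Its determinant is $-(\alpha_m+\beta_m)f_v$. It therefore has a positive eigenvector $p^\pm$ with negative eigenvalue at $u^\pm$. At the middle equilibrium $u^0$, it has a positive eigenvector $p^0$ with positive eigenvalue.

Every solution between $u^0$ and $u^+$, other than $u^0$, tends locally to $u^+$. Indeed, for large $N$ and small $a$, the sequence equal to $u^0+ap^0\cos(\pi k/2N)$ on $|k|\le N$ and to $u^0$ elsewhere is a subsolution. The solution starting from it increases to a stationary sequence on which $f\ge0$. The $v$ component of this sequence is bounded and concave, hence constant, and so equals $\nu^+$. Likewise, $u^-$ invades $u^0$. Applied to step data and iterated, these facts show that both invasions have positive speed.

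We use a theorem of Fang and Zhao [17, Sec. 3]. Consider a translation-invariant, order-preserving semiflow on sequences between two ordered constant equilibria, which is continuous and compact for pointwise convergence. Suppose that these equilibria are strongly stable, that the intermediate constant equilibria are unordered, and that the two speeds of invasion of each intermediate equilibrium have positive sum. Then a monotone front joins the two stable equilibria.

Here compactness is automatic, strong stability holds along $p^\pm$, and we have just checked the condition on the speeds. So a front exists. If $c\ne0$, it is smooth, and the strong comparison principle gives $\phi'<0$ in both components.

### 2. Barriers

Let $c\neq0$. Reversing the order and the lattice direction if necessary, we may assume that $c>0$ and that the new state is the upper one. Choose a smooth positive vector $p(\xi)$ that equals the eigenvector of the appropriate limiting state for $|\xi|\ge1$.

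Let the coefficients be within $\eta$ of $\bar z$. There are $\beta,q_0,C_0>0$ such that $(\phi\pm qp)(k-x)$ is a supersolution, respectively a subsolution, whenever
$$C_0\eta\le q\le q_0,\qquad\dot q\ge-\beta q,\qquad\dot x=c\pm C_0q.\tag{A1}$$
For large $|k-x|$, stability of the limiting states makes the signed residual at least $\beta qp-O(\eta)$. On the remaining bounded set, the term $C_0q|\phi'|$ dominates all errors.

Put $e(x)=\sup_{|\xi|\ge x-1}|\phi'(\xi)|$. The same computation gives the barriers
$$
\begin{aligned}
\underline U_k&=(\phi-qp)(|k|-x),&\dot x&=c-C_0q,\\
\overline U_k&=(\phi+qp)(x-|k|),&\dot x&=-c-C_0q,
\end{aligned}\tag{A2}
$$
provided that $x$ is large and $C_0e(x)\le q$. The last condition absorbs the error at $k=0$.

### 3. Proof of Lemma 1

(i) If one front has nonzero speed, its barriers trap every other front with the same or nearby parameters. This proves uniqueness of the speed, and the bound $|c(z')-c(z)|\le C|z'-z|$ near $z$ when $c(z)\ne0$.

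The lower barrier shows that step data spread with speed at least $|c|$. Their distance from the old state is at most $Ce^{Ct-k}$, so $c$ is bounded.

Let $z_i$ tend to a bistable $z$, with $c(z_i)\to c_\infty\ne0$. Normalize the profiles once near $u^+$ and once near $u^-$, and pass to limits. If neither limit joined $u^+$ to $u^-$, they would join $u^+$ to $u^0$ and $u^0$ to $u^-$. By Section A 1, the first would force $c_\infty>0$ and the second $c_\infty<0$. Thus one limit is a full front, and the convergence is uniform by monotonicity.

This proves continuity of $c$. It also shows that the normalized profiles form a compact family over compact subsets of $\{c\ne0\}$. The constants in (A1) and (A2) are therefore uniform on such sets.

(ii) Replacing $z$ by $z'$ makes the front for $z$ a supersolution of the $v$ equation, with margin $d/C$. Add a smaller multiple of $d$ to its $m$ component. We obtain a supersolution of both equations, with a margin proportional to $d$.

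Since $|c\phi'|\le C$, we may lower its speed by $d|c|/C$. Its limits lie strictly above $u^\pm(w')$, so it lies above a translate of the front for $z'$. This gives the inequality.

(iii) Suppose that $z_i$ tends to a fold state and $c(z_i)\ge0$. The fronts are nondecreasing in time, so $m\le m_\infty(v)$ and
$$D(v_{k+1}-2v_k+v_{k-1})+f(v_k)\ge0.$$
Translate them so that $v_0\ge\bar v>v_1$, where $\bar v$ lies strictly between the two limiting zeros. In the limit $f\le0$, so $v$ is bounded and convex. It is then the constant $\bar v$, which contradicts $f(\bar v)<0$. Hence $c<0$ near the fold.

To make the bound uniform, shift $w$ by a fixed small multiple of $(-1,1)$ and use (ii) and compactness.

(iv) If $c(z')\le0$, its front satisfies
$$D'(v_{k+1}-2v_k+v_{k-1})+f(v_k,w')\le0.\tag{A3}$$
Then $(v_k,m_\infty(v_k))$ is a stationary supersolution for $z$, with limits slightly above $u^\pm(w)$. It blocks a translate of the front for $z$, which contradicts $c(z)>0$. ∎

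### 4. Proof of Lemma 2

We may replace the coefficients outside the box by $\bar z$.

(i) Suppose that $\bar z$ is bistable. After a bounded relaxation time, a sufficiently long $2\delta_1$-new block lies above $\underline U$ with a small constant $q$. The block then expands linearly, and relaxation improves the accuracy in its interior. This argument is uniform near $\bar z$.

If $\bar z$ is a fold state, compare first with a nearby, more excitable bistable state. That state has $c<0$ by Lemma 1(iii). A finite covering of $\mathcal C$ now gives common constants.

(ii)(a) By (i) and relaxation, the block becomes as long as we wish, and $C\eta$-new, in a time depending on $\eta$. Use $\underline U$ with $q=C\eta$, and take $\Theta$ large.

(b) After a time depending on $\eta$, the old interval has lost a bounded number of nodes and is $C\eta$-old. All nodes lie below the new state plus $C\eta$. Use $\overline U$ with $q=C\eta$.

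(c) Start with the same upper barrier. Choose $M$ so that $\phi(\xi)$ is within $\delta_1/4$ of the new state for $\xi\le-M$. Since there is no seed, on each side of the origin there is a node with
$$-M-2K-1\le x-|k|\le-M$$
at which one component of $\overline U-u$ is at least $\delta_1/2$.

The nonnegative difference $\overline U-u$ satisfies a cooperative linear differential inequality. Its couplings between neighboring voltages, and between $v_k$ and $m_k$, have positive lower bounds. Hence, for each $M'$, there is an $r>0$ such that one time unit later $\overline U_k-u_k\ge r$ wherever $|x-|k||\le M'$.

Choose $\sigma\in(0,1)$ with $\sigma\sup|(\phi+qp)'|\le r$. We can now increase $x$ by $\sigma$ and preserve $u\le\overline U$, provided that we also increase $q$ by $C\sigma e(M')$ to cover the remaining nodes. Let this increment decay like $e^{-\beta t}$. By (A2), its total later cost in $x$ is at most $C'\sigma e(M')$.

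Fix $M'$ so large that this cost is below $\sigma/2$, and that the accumulated increments stay below $q_0/2$. Repeat the operation at every unit of time. Then $x$ decreases at a mean rate at most $s+C\eta-\sigma/2$.

Take $\gamma=\sigma/4$ and $\eta_0$ small. For large $\Theta$, a long interval about the origin remains near the old state up to time $\Theta$. Relaxation gives the accuracy $\delta/2$.

(iii) A solution with $v_0$ held at $1$ is a supersolution of the unstimulated equations, so the lower bounds persist. To create the seed, use $(\phi-qp)(k-x)$ on $k\ge1$, with a small fixed $q$ and with $x$ initially sufficiently negative. Its boundary value satisfies $v\le1$, and it advances at a positive speed. ∎

### 5. Proof of Lemma 3

By continuous dependence, it suffices to treat constant coefficients at a fold state, with $\theta$ and $\delta_1$ halved. A stationary sequence satisfies $v\ge\nu^-$, where $f\le0$. It is bounded and convex, and hence equals one of the constants $u^\pm$.

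Define
$$\Pi(v,m)=\frac{g_Kn^4(v-V_K)^2+g_L(v-V_L)^2}2+\frac{g_{Na}h}2\Big[m^3(1-v)^2-3\int_{m_\infty(V_K)}^m a^2\big(1-m_\infty^{-1}(a)\big)^2da\Big].$$
Then $\Pi_v=I$, and $\Pi_m\dot m<0$ unless $\dot m=0$. So $d_k=\dot v_k^2-\Pi_m\dot m_k$ is nonnegative and vanishes only when $\dot u_k=0$. With $\chi_k=e^{-|k|/N}$, put
$$\mathcal E=\sum_k\chi_k\big[\Pi(u_k)+\tfrac D2(v_{k+1}-v_k)^2\big]=O(N).$$
Summation by parts and Young's inequality give
$$\dot{\mathcal E}\le-\sum\chi_kd_k+\frac CN\sum\chi_k|\dot v_k|\le-\frac12\sum\chi_kd_k+\frac CN.$$
The mean of $\sum\chi_kd_k$ over a time $\Theta=N^2$ is therefore $O(1/N)$.

By compactness for pointwise convergence, for large $N$ the block $|k|\le K$ is as close as we wish to one of the constants $u^\pm$, except during a fraction $\theta$ of the time. The constant $u^-$ is excluded because there is no seed. ∎

## APPENDIX B: THE FROG NERVE

We use the data of [1]: $g_{Na}=1.49$, $g_K=0.27$, $g_L=0.065$, $V_K=V_L=0$, and any $\lambda\in[0.88,0.94]$. With $V=122v$ and $b(x)=x/(1-e^{-x})$, the rates are
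$$
\begin{aligned}
\alpha_m&=0.03\,b\big(\tfrac{V-25}{10}\big),&\beta_m&=0.12\,e^{-V/18},\\
\alpha_n&=0.079\,b\big(\tfrac{V-10}{10}\big),&\beta_n&=0.09875\,e^{-V/80},\\
\alpha_h&=0.07\,e^{-V/20},&\beta_h&=(1+e^{3-V/10})^{-1}.
\end{aligned}
$$
We take $n_\infty=\alpha_n/(\alpha_n+\beta_n)$. The formula for $N_\infty$ printed in [1] has $3-0.1V$ where its rate function has $1-0.1V$. All decimal bounds below come from evaluating elementary functions at the points indicated. Primes on functions of $V$ denote $d/dV$.

### 1. Shape of the source

We have $f=1.49\,hv\,(\psi(V)-r)$, where
$$\psi=m_\infty^3\frac{122-V}V,\qquad r=\frac{0.27n^4+0.065}{1.49h}.$$
The function $a(x)=b'(x)/b(x)=1/x-1/(e^x-1)$ decreases from $1$ to $0$, with $a(0)=\frac12$ and $|a'|\le\frac1{12}$. Put $l=\frac1{18}+\frac1{10}a(\frac{V-25}{10})$. Then
$$\frac{\psi'}\psi=\frac{122(\Xi-1)}{V(122-V)},\qquad\Xi=\frac{3(1-m_\infty)\,l\,V(122-V)}{122},$$
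$$(\log\Xi)'=-m_\infty l+\frac{l'}l+\frac1V-\frac1{122-V}.$$

- On $(0,10]$, $\Xi$ increases, since $m_\infty<0.16$, $l<0.156$ and $|l'/l|\le0.015$.
- On $[10,25]$, $\Xi>3(0.49)(0.105)(9.18)>1$.
- On $[25,122)$, $\Xi$ decreases. For $V\le61$ we use $m_\infty l>0.04$; beyond that the sign is immediate.

Thus $\psi$ has exactly one minimum and one maximum, both nondegenerate. Since $\Xi(44)>1>\Xi(45)$, the maximum lies in $(44,45)$ and is at most $m_\infty(45)^3\cdot78/44<1.2$. For $h<0.6$ we have $r>0.072>\psi(0.3)$. This proves (H1), with $V^-<0.3$ and $V^+>44$.

On $(0,10]$, $m_\infty\ge0.0529e^{0.088V}$, which gives $\psi>0.011$. By the shape of $\psi$, this bound holds on all of $(0,V^+]$.

The equation $V=V^-(n_\infty(V),h_\infty(V))$ has a unique root $V^*\in(0,0.3)$, because its right side decreases. It gives $0.317<n^*<0.323$, $0.585<h^*<0.597$ and $1/r^*<13.2$. Let $\Omega$ be the convex polygon with vertices
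$$w^*,\quad(0.71,0.25),\quad(0.79,0.16),\quad(0.828,0.105),\quad(0.828,0.02),\quad\big(n^*-\tfrac{h^*-0.02}5,\,0.02\big).$$

### 2. Top of the pulse

Since $n_\infty(44)>0.829$ and $h_\infty(44)<0.01$, the signs in (H2) are correct. On the edges $n=0.828$ and $h=0.02$ we have $r>1.2$, so these edges lie beyond the fold. On the last edge, which returns to $w^*$, the flow points inward.

On the first three edges, $V^+\le122/(1+r)$ and
$$\Big|\frac{dn}{dh}\Big|\le\Sigma:=\frac{\alpha_n(1-n)-\beta_nn}{0.88\,\beta_h\,(h-0.01)}.$$
For $V\ge44$, $\Sigma$ increases with $V$. Indeed, $\beta_n/\alpha_n$ decreases, and $\alpha_n/\beta_h$ increases because $a(x)\ge0.88/x>(1+e^{x-2})^{-1}$ for $x\ge3.4$. For fixed $V$, $\Sigma$ is fractional linear along an edge, so it suffices to evaluate it at the endpoints.

| Edge | Upper bound for $V^+$ | Upper bound for $\Sigma$ | Lower bound for the absolute slope of the edge |
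|---|---|---|---|
| first | 114 | 1.10 | 1.11 |
| second | 90 | 0.82 | 0.88 |
| third | 72 | 0.63 | 0.69 |

The flow points inward in each case. This proves (H2).

### 3. Recovery

Put $x=h^*-h$, and let dots denote $d/dT$ along $\Psi^-$. In $\Omega$ we have $-x/5\le n-n^*\le1.18x$. The logarithmic derivative of $0.27n^4+0.065$ is at most $3.3$. Hence $r>r^*$ except at $w^*$. The formula for $\psi'$ gives $dV^-/d(1/r)\le0.024$. Therefore, for $w\ne w^*$,
$$0<V^*-V^-\le0.024\cdot13.2\,\big[1.71x+3.3(n-n^*)_+\big]\le1.8x.$$
The upper bound improves to $0.55x$ when $n\le n^*$.

On $0\le V\le0.3$ we have
$$0.144\le\alpha_n+\beta_n\le0.146,\quad0.116\le\alpha_h+\beta_h\le0.119,\quad n_\infty'\le0.03,\quad|h_\infty'|\le0.0375.$$
It follows that $0.1x\le\dot h\le0.12x$.

Each of the first four edges has the form $n-n^*=\sigma x+\sigma_0$ with $\sigma,\sigma_0\ge0$. There $\dot n+\sigma\dot h\le(-0.144+0.12)\sigma x\le0$. On the edge $h=0.02$ we have $\dot h>0$. On the last edge,
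$$\dot n-\dot h/5\ge\big[0.144(0.2-0.0165)-0.024\big]x\ge0.$$
So $\Omega$ is invariant. Since $\dot x\le-0.1x$, all orbits tend to $w^*$.

Finally, $\nabla_wf\cdot G^-=v\,(1.49\,\psi\dot h-1.08\,n^3\dot n)$. The first term in parentheses is at least $0.0016x$. If $\dot n>0$, then $n<n^*$ and $1.08n^3\dot n\le0.0011x$. The inequality in (H3) thus holds at every bistable $w\in\Omega$ other than $w^*$. This proves (H3) whenever (H4) holds.

### 4. Propagation at rest

Let $D=0.093$, and suppose that $c(w^*,D)\le0$. The front gives a nonincreasing positive sequence that satisfies (A3). In particular, $f(v_k)\le Dv_k$ for all $k$.

Evaluating $\psi$ at $V=18.3$ and $V=97.6$ shows that $\psi>0.19$ between these values. Hence $f(v)>Dv$ on $[0.15,0.8]$, and the sequence must jump over this interval. At the first node below it, the left side of (A3) is at least
$$0.093(0.8-0.3)-0.068\cdot0.15>0.$$
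This contradiction proves that $c(w^*,0.093)>0$.

## References

[1] A. Carpio, Phys. Rev. E **72**, 011905 (2005).

[2] J. P. Keener, SIAM J. Appl. Math. **47**, 556 (1987).

[3] H. Bostock and P. Grafe, J. Physiol. **365**, 239 (1985).

[4] A. Carpio and L. L. Bonilla, SIAM J. Appl. Math. **63**, 619 (2003).

[5] R. N. Miller and J. Rinzel, Biophys. J. **34**, 227 (1981).

[6] J. P. Keener, SIAM J. Appl. Math. **39**, 528 (1980); J. J. Tyson and J. P. Keener, Physica D **32**, 327 (1988).

[7] S. P. Hastings, Arch. Ration. Mech. Anal. **60**, 229 (1976); G. A. Carpenter, J. Differential Equations **23**, 335 (1977).

[8] M. Beck, C. K. R. T. Jones, D. Schaeffer and M. Wechselberger, SIAM J. Appl. Dyn. Syst. **7**, 1558 (2008).

[9] P. Carter and A. Scheel, arXiv:1712.10296; M. Avery, P. Carter, B. de Rijk and A. Scheel, arXiv:2601.05377.

[10] X. Chen, Trans. Amer. Math. Soc. **334**, 877 (1992); M. Alfaro, D. Hilhorst and H. Matano, arXiv:0709.4071.

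[11] Y.-Y. Chen, H. Ninomiya and C.-H. Wu, arXiv:2104.04971.

[12] H. J. Hupkes and B. Sandstede, SIAM J. Appl. Dyn. Syst. **9**, 827 (2010); Trans. Amer. Math. Soc. **365**, 251 (2013).

[13] A. Hoffman and J. D. Wright, arXiv:0909.4520.

[14] P. C. Fife and J. B. McLeod, Arch. Ration. Mech. Anal. **65**, 335 (1977).

[15] X. Chen, Adv. Differential Equations **2**, 125 (1997).

[16] Th. Gallay and S. Slijepčević, J. Dynam. Differential Equations **13**, 757 (2001).

[17] J. Fang and X.-Q. Zhao, J. Eur. Math. Soc. **17**, 2243 (2015); arXiv:1102.4556.
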